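# Limits of Approximate Double Robustness with Binary Outcomes: Minimax Rates over Enrolment Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic treatment regimes are often estimated through a blip model for the effect of treatment. For binary outcomes, the weighted estimator of Jiang, Wallace and Thompson is approximately doubly robust: an error of size $\delta$ in the treatment-free model leaves a remainder of order $\delta^2$. Those authors suggested improving on this by designing the study to constrain the linear predictor. We determine how much any design can gain.

We consider a single decision with a known link, a correct linear blip model, and a treatment-free function that is arbitrary within uniform distance $\delta$ of a linear model. The investigator adaptively chooses the treatments and modelled covariates of $n$ patients. One further covariate is recorded but not controlled.

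On a bounded covariate range, the minimax error for the blip parameter has order $n^{-1/2}+\delta^2$ for the logit, probit and complementary log-log links. For the robit link it is $n^{-1/2}+\delta^3$, provided the range contains explicit target values. When the tailoring variables take finitely many values, no real-analytic link from $(0,1)$ onto $\mathbb R$ improves on this cubic rate on a bounded range.

When a predictive score may take any real value, we find the minimax rate in $n$ and $\delta$ for all four links. For fixed $\delta>0$ it is $n^{-1/3}$ for logit and complementary log-log, $n^{-2/(\nu+6)}$ for robit with $\nu$ degrees of freedom, and $(\log n)^{-1/2}$ for probit.

## 1 Introduction

In *precision medicine*, a *dynamic treatment regime* converts a patient's history into a recommended treatment. Regression methods for estimating such regimes split the expected outcome into a *treatment-free function* and a *blip function*, and the blip determines the recommendation. For continuous outcomes, G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (Wallace and Moodie, 2015) are *doubly robust*. In particular, a correct propensity score protects the blip estimator against a wrong treatment-free model.

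For binary outcomes, Jiang et al. (2022) proposed the dynamic weighted generalized linear model (dWGLM); see Ahmadi Nadi and Wallace (2025) for a review. Its weights cancel the first-order effect of the treatment-free error and leave a quadratic Taylor remainder. Jiang et al. discuss the logit, probit, complementary log-log and robit links. They suggest keeping the linear predictor where the inverse link is nearly linear, and their Appendix A leaves open what can be gained by designing a study to constrain that predictor.

Existing theory does not answer this question. Exactly doubly robust estimators for the logit link use a model for treatment among patients with $Y=0$ (Tchetgen Tchetgen et al., 2010; Tan, 2019; Liu et al., 2021). Away from the null, this law depends on the treatment-free function even in a randomized trial, so the resulting product of errors is again quadratic. In the structure-agnostic framework of Balakrishnan et al. (2023), Jin and Syrgkanis (2025) prove that a squared regression error is unavoidable for targets such as the average log odds ratio. Their bound concerns independent sampling, mean-square neighbourhoods and an unrestricted treatment effect. Adewale and Wiens (2009) construct robust designs for fitting a misspecified logistic model, whereas we optimize over the estimator as well.

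We give matching upper and lower bounds over all adaptive designs and all estimators for a single decision. On a bounded range with finitely many tailoring profiles, a real-analytic link allows at most one order to be gained. The robit link gains it when the range is wide enough, and the other three links do not. If a predictive score has unbounded range, all four links allow exact consistency under bounded misspecification, at very different rates.

Several ingredients are classical. The second-order bias from an omitted covariate, and its dependence on the shape of the link, are due to Gail et al. (1984) and Neuhaus and Jewell (1993). Odds ratios are known to be nearly collapsible for rare outcomes (Greenland et al., 1999), and identification from extreme covariate values is known to give slow rates (Khan and Tamer, 2010). Our lower bounds use randomly oscillating nuisance functions, as in Robins and Ritov (1997) and Robins et al. (2009). The contributions here are the cubic rate, the proof that it is a barrier, and the minimax rates over designs.

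Section 2 gives the setting, the theorems and the robit design. Section 3 works through two examples, and Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and settings

Let $Y$ be a binary outcome and $A$ a binary treatment. The covariates are:

- a predictive score $S$ in a closed interval $\mathcal S$ of positive length;
- tailoring variables $Z$ in a compact set $\mathcal Z$ that spans $\mathbb R^d$, with first coordinate one;
- a further recorded covariate $W$, uniform on $[0,1]$.

Let $g$ be a known link and $h=g^{-1}$. **Throughout, $h$ is a real-analytic distribution function on $\mathbb R$ with $h'>0$.** We assume
$$
\mathbb P(Y=1\mid s,z,w,a)=h\{f(s,z,w)+a\psi^\top z\},\qquad |f(s,z,w)-u_\beta(s,z)|\le\delta, \tag{1}
$$
where $u_\beta(s,z)=\beta_0^\top z+\beta_1s$ is the working linear predictor. The function $f$ is measurable and otherwise arbitrary. The blip parameter $\psi$ lies in a closed ball $\Psi$ of positive radius. The unknown $\beta$ lies in a known compact set $B$ on which $0<b_-\le\beta_1\le b_+$. Write $M=\max_{\Psi\times\mathcal Z}|\psi^\top z|$.

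An *enrolment design* proceeds as follows for $i=1,\dots,n$. The investigator chooses $(S_i,Z_i)\in\mathcal S\times\mathcal Z$, observes an independent draw $W_i$, chooses $A_i$, and observes $Y_i$. Each choice may be randomized and may depend on everything observed so far. Independent sampling of $(S,Z)$ with a known propensity score is a special case. The *minimax error* is
$$
R_n(\delta)=\inf_{\text{design},\ \hat\psi}\ \ \sup_{(f,\beta,\psi)\text{ satisfying (1)}}\mathbb E\|\hat\psi-\psi\|.
$$

All bounds hold for $n\ge2$ and $0\le\delta\le\bar\delta$, where $\bar\delta$ is any fixed number. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the link, $\mathcal S,\mathcal Z,B,\Psi$ and $\bar\delta$. They never depend on $n$ or $\delta$.

Two functions of the link matter: $\ell=h''/h'$ and the Fisher information $I=h'^2/\{h(1-h)\}$. They are listed below. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The robit link (Liu, 2004) inverts Student's distribution function with $\nu>0$ degrees of freedom.

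| Link | $\ell(u)$ | $\ell'(u)$ | $I(u)$ |
|---|---|---|---|
| Logit | $1-2h(u)$ | $-2h'(u)$ | $h'(u)\asymp e^{-\lvert u\rvert}$ |
| Complementary log-log | $1-e^u$ | $-e^u$ | $e^{2u}/\{\exp(e^u)-1\}$ |
| Probit | $-u$ | $-1$ | $\asymp(1+\lvert u\rvert)\phi(u)$ |
| Robit | $-\frac{(\nu+1)u}{\nu+u^2}$ | $\frac{(\nu+1)(u^2-\nu)}{(\nu+u^2)^2}$ | $\asymp(1+\lvert u\rvert)^{-\nu-2}$ |

### 2.2 Distortion of the blip

Consider patients with working predictor $u$, blip $\gamma$ and treatment-free error $T=f-u$. The error is a random variable because it depends on $W$. Define
$$
G_T(x)=g\{\mathbb Eh(x+T)\}-x,\qquad \rho(u,\gamma,T)=\int_0^1G_T'(u+t\gamma)\,dt.
$$
If $|T|\le\delta$, then $|G_T|\le\delta$. The contrast between the two arms is
$$
g\{\mathbb Eh(u+T+\gamma)\}-g\{\mathbb Eh(u+T)\}=\gamma\{1+\rho(u,\gamma,T)\}, \tag{2}
$$
so we call $\rho$ the *distortion*. By Lemma 1 in Appendix A, its leading term is $\tfrac12D(u,\gamma)\operatorname{Var}T$, where
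$$
D(u,\gamma)=\int_0^1\ell'(u+t\gamma)\,dt.
$$
For $\gamma\ne0$, this equals $\{\ell(u+\gamma)-\ell(u)\}/\gamma$.

For the first three links in the table, $D$ is negative everywhere. For the robit link, with $v=u+\gamma$,
$$
D(u,\gamma)=\frac{(\nu+1)(uv-\nu)}{(\nu+u^2)(\nu+v^2)}. \tag{3}
$$
The leading term therefore vanishes when the product of the two arms' linear predictors is $\nu$. This happens at the *target value*
$$
u^*(\gamma)=\tfrac12\left(\sqrt{\gamma^2+4\nu}-\gamma\right).
$$

### 2.3 Bounded covariate range

**Theorem 1 (The cubic barrier).** *Assume (1), and let $\mathcal S$ be bounded.*

*(a) If $\mathcal Z$ is finite, then every link of Section 2.1 satisfies*
$$R_n(\delta)\ge c\,(n^{-1/2}+\delta^3).$$

*(b) If $\ell'<0$ everywhere, as for the logit, probit and complementary log-log links, then*
$$R_n(\delta)\asymp n^{-1/2}+\delta^2.$$

*(c) For the robit link, suppose that for every $(\beta,\psi,z)\in B\times\Psi\times\mathcal Z$ some $s\in\mathcal S$ has $u_\beta(s,z)=u^*(\psi^\top z)$. Then*
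$$R_n(\delta)\asymp n^{-1/2}+\delta^3.$$

*The upper bounds do not require knowledge of $\delta$.*

**Proof of Theorem 1:** See Appendix B.

The condition in (c) holds for $\mathcal S=[-L,L]$ once $L$ is large enough. Under (b), the parametric rate is attainable exactly when $\delta=O(n^{-1/4})$. Under (c), this requirement weakens to $\delta=O(n^{-1/6})$.

### 2.4 Targeted enrolment

All our designs consist of *blocks*. A block at $(s,z)$ enrols $m=\lfloor n/(6d)\rfloor$ patients on each arm, without reference to $W$. Let $\hat\eta_a$ be $g$ applied to the success proportion on arm $a$. The block estimate $\hat\gamma$ is $\hat\eta_1-\hat\eta_0$ truncated to $[-M,M]$, or zero if either term is infinite.

Fix a basis $z_1,\dots,z_d$ in $\mathcal Z$. The robit design carries out Steps 1–3 at each $z_k$.

- **Step 1:** Run a block at each endpoint of $\mathcal S$. Truncate the two values of $\hat\eta_0$ to a fixed compact interval containing all possible values of $f$. Interpolate them linearly to obtain $\hat u(s)$. Let $\tilde\gamma$ be the estimate from the first block.
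- **Step 2:** Choose $\hat s\in\mathcal S$ to minimize $|\hat u(s)-u^*(\tilde\gamma)|$.
- **Step 3:** Run a block at $(\hat s,z_k)$ and call its estimate $\hat\gamma_k$.
- **Step 4:** Solve $\hat\psi^\top z_k=\hat\gamma_k$, $k=1,\dots,d$.

The cubic term can also be reached without controlling enrolment. The dWGLM balancing criterion fixes the weights only up to a factor depending on the covariates, and that factor can select a window around the target.

**Corollary 1 (Observational data).** *In Theorem 1(c), let $\mathcal Z$ be finite and let patients be independent and identically distributed. Suppose the propensity score is known and bounded away from zero and one. Suppose also that $\mathbb P(Z=z,S\in J)\ge c_0|J|$ for some $c_0>0$, every $z$ and every interval $J\subseteq\mathcal S$. Then an estimator that does not use $\delta$ has worst-case error at most $C(n^{-3/7}+\delta^3)$, where $C$ also depends on these bounds. Every estimator has worst-case error at least $c\delta^3$.*

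**Proof of Corollary 1:** See Appendix B.

### 2.5 Unbounded covariate range

Patients with extreme scores give less distortion, but also less information. The next theorem gives the best compromise.

**Theorem 2 (Minimax rates with an unrestricted score).** *Assume (1) with $\mathcal S=\mathbb R$.*

*(a) For the logit and complementary log-log links,*
$$R_n(\delta)\asymp n^{-1/2}+(\delta^2/n)^{1/3}.$$

*(b) For the probit link,*
$$R_n(\delta)\asymp n^{-1/2}+\min\{\delta^2,\ \delta/\sqrt{\log n}\}.$$

*(c) For the robit link,*
$$R_n(\delta)\asymp n^{-1/2}+\min\{\delta^3,\ (\delta^{\nu+2}/n)^{2/(\nu+6)}\}.$$

*(d) If $\mathcal Z$ is finite, then every link of Section 2.1 with $I(u)\to0$ as $|u|\to\infty$ satisfies $\sqrt n\,R_n(\delta)\to\infty$ for each fixed $\delta>0$.*

**Proof of Theorem 2:** See Appendix C.

The designs attaining (a)–(c) use the bound $\delta$ and have at most two phases. Further adaptation cannot improve the rates.

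## 3 Examples

For the logit link and $\gamma\ne0$,
$$D(u,\gamma)=-2\{h(u+\gamma)-h(u)\}/\gamma.$$
Its absolute value is greatest at $u=-\gamma/2$, where the two arms straddle the inflection point of $h$. Enrolling where the inverse link is most nearly linear therefore *maximizes* the leading worst-case distortion. The design of Theorem 2(a) instead moves towards the tail, where $h$ is nearly exponential.

Next take the robit link with $\nu=1$ and $\gamma=3/2$. At the central value $u=-3/4$, equation (3) gives $D=-32/25$. The worst distortion there has size
$$\tfrac{16}{25}\delta^2+O(\delta^3).$$
The target is $u^*=1/2$, where the success probabilities are about $0.65$ and $0.85$. At the target, $D=0$ and $\partial_uD=4/5$. Applying Lemma 1(a) after centring $T$ gives
$$\rho=\tfrac2{15}\{\mathbb ET^3-(\mathbb ET)^3\}+O(\delta^4).$$
On $[-1,1]$ we have $t^3\le(3t+1)/4$, with equality at $t=1$ and $t=-1/2$. It follows that the expression in braces has largest absolute value $\delta^3/2$. The worst distortion at the target thus has size
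$$\tfrac1{15}\delta^3+O(\delta^4).$$

## 4 Conclusion and Discussion

The gain from constraining the linear predictor depends on the link. On a bounded range, no design or estimator improves the quadratic order for the three most common links. The robit link allows a cubic order on a wide enough range. With finitely many tailoring profiles, this is the limit for analytic links. Some condition such as analyticity is needed, because there is no distortion on an interval where $h$ is exactly exponential.

The results have four main restrictions. First, they concern the blip parameter at one decision, as does the balancing theorem of Jiang et al. (2022), and not the value of a multi-stage regime. Second, the link is part of the true model, so fitting a robit model to logistic data does not confer the cubic rate. Third, the least favourable functions oscillate rapidly in $W$, and smoothness assumptions could permit faster rates. Finally, $n$ counts enrolled rather than screened patients, and Theorem 2 requires (1) to hold at extreme scores.

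## Appendix A: Three lemmas

**Lemma 1 (Size of the distortion).** *Let $|T|\le\delta$.*

*(a) Put $D_3=\partial_uD+\{\ell(u)+\ell(u+\gamma)\}D$. Uniformly for bounded $u,\gamma,\delta$, if $\mathbb ET=0$ then*
$$
\rho(u,\gamma,T)=\tfrac12D(u,\gamma)\,\mathbb ET^2+\tfrac16D_3(u,\gamma)\,\mathbb ET^3+O(\delta^4). \tag{4}
$$
*Whatever the mean of $T$,*
$$
|\rho(u,\gamma,T)|\le C\{|D(u,\gamma)|\delta^2+\delta^3\}. \tag{5}
$$

*(b) Suppose $|\ell|\le L$ on $J=[x-\delta,x+\delta]$. Then*
$$|G_T'(x)|\le2\delta^2e^{2L\delta}\max_J|\ell'|.$$
*If $\ell'$ has no zero on $J$ and $T=\pm\delta$ with equal probability, then $G_T'(x)$ has the sign of $\ell'$, and*
$$|G_T'(x)|\ge\tfrac12\delta^2e^{-2L\delta}\min_J|\ell'|.$$

*Proof.* Write $y=x+G_T(x)$, so that $h(y)=\mathbb Eh(x+T)$. Differentiating gives
$$
G_T'(x)=\frac{\mathbb Eh'(x+T)}{h'(y)}-1=\mathbb E\int_y^{x+T}\{\ell(t)-\ell(y)\}\frac{h'(t)}{h'(y)}\,dt. \tag{6}
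$$
The second equality uses $\ell h'=h''$ and $\mathbb E\int_y^{x+T}h'(t)\,dt=0$.

(a) Let $\mathbb ET=0$ and $\mu_k=\mathbb ET^k$. With derivatives evaluated at $x$, Taylor's theorem gives
$$
G_T(x)=\frac{h''\mu_2}{2h'}+\frac{h'''\mu_3}{6h'}+O(\delta^4),\qquad
\mathbb Eh'(x+T)=h'+\frac{h'''\mu_2}{2}+\frac{h''''\mu_3}{6}+O(\delta^4).
$$
Also $h'(y)=h'+h''G_T(x)+O(\delta^4)$. Substituting in (6) and using $h'''/h'=\ell'+\ell^2$ yields
$$
G_T'(x)=\tfrac12\ell'(x)\mu_2+\tfrac16(\ell'+\ell^2)'(x)\mu_3+O(\delta^4).
$$
Integration gives (4). To obtain (5), apply (4) to $\rho(u,\gamma,T)=\rho(u+\mathbb ET,\gamma,T-\mathbb ET)$.

(b) Both $y$ and $x+T$ lie in $J$. On $J$ we have $e^{-2L\delta}\le h'(t)/h'(y)\le e^{2L\delta}$. Apply the mean value theorem to $\ell(t)-\ell(y)$ in (6), and note that $\int_y^{x+T}(t-y)\,dt=(x+T-y)^2/2$. The claims follow from $\operatorname{Var}T\le\mathbb E(x+T-y)^2\le4\delta^2$. ∎

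For the lower bounds, fix $\beta\in B$ and a nonzero interior point $\psi^0$ of $\Psi$. Let $\epsilon>0$ be small enough that $\psi^1=(1+\epsilon)\psi^0\in\Psi$. At a point $(s,z)$, write $u=u_\beta(s,z)$ and $\gamma_j=(\psi^j)^\top z$.

**Lemma 2 (A lower bound for all designs).** *Suppose that every $(s,z)$ satisfies at least one of the following:*

*(i) $4nM^2\epsilon^2\sup_{|x-u|\le M}I(x)\le1$;*

*(ii) some $T$ with $|T|\le\delta$ has $\rho(u,\gamma_0,T)>\epsilon$ or $\rho(u,\gamma_1,T)<-\epsilon$.*

*Then $R_n(\delta)\ge\epsilon\|\psi^0\|/4$.*

*Proof.* At each $(s,z)$ we construct variables $T^0,T^1$ bounded by $\delta$, and set $p_a^j=\mathbb Eh(u+T^j+a\gamma_j)$.

Suppose the first inequality in (ii) holds. The function $\lambda\mapsto\rho(u,\gamma_0,\lambda T)$ is continuous and vanishes at zero, so it equals $\epsilon$ for some $\lambda\in(0,1)$. Take $T^0=\lambda T$ and let $T^1$ be the constant $G_{\lambda T}(u)$. By (2), $p_a^0=p_a^1$ on both arms.

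If only the second inequality holds, choose $\lambda$ with $\rho(u,\gamma_1,\lambda T)=-\epsilon/(1+\epsilon)$. Taking $T^1=\lambda T$ and $T^0=G_{\lambda T}(u)$ again makes both arms agree.

These choices can be made measurably. Each $T$ satisfies (ii) on a relatively open set, so countably many $T$ suffice. Use the first that works, and the least $\lambda$.

Where (ii) fails, take $T^0=T^1=0$. The function $\theta(x)=\arcsin\sqrt{h(x)}$ has derivative $\sqrt{I(x)}/2$. By (i), the Hellinger affinity of the two Bernoulli laws on arm $a$ is
$$
\cos\{\theta(u+a\gamma_1)-\theta(u+a\gamma_0)\}\ge1-\frac1{32n}.
$$

Fix a design. Let $Q_j$ be the law of the data when each $Y_i$ has success probability $p^j_{A_i}(S_i,Z_i)$, given all that precedes it. The design kernels are the same under $Q_0$ and $Q_1$. Integrating out the patients from last to first shows that the affinity of $Q_0$ and $Q_1$ is at least $\{1-1/(32n)\}^n\ge31/32$. Hence
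$$\operatorname{TV}(Q_0,Q_1)\le\sqrt{1-(31/32)^2}<1/4.$$

Now divide $[0,1]$ into $4n^2$ equal cells, and attach an independent uniform variable $\xi_k$ to cell $k$. For $w$ in cell $k$, let $f^j(s,z,w)$ be $u$ plus the $\xi_k$-quantile of $T^j$. Every realization of $f^j$ satisfies (1). Let $P_j$ be the law of the data under $(f^j,\psi^j)$, averaged over the $\xi_k$.

The $W_i$ may be drawn in advance, and they occupy distinct cells with probability at least $7/8$. Given such values, each patient's $\xi_k$ is independent of everything generated before that patient's outcome. The conditional laws under $P_j$ and $Q_j$ then coincide. Thus $\operatorname{TV}(P_j,Q_j)\le1/8$, and so $\operatorname{TV}(P_0,P_1)\le1/2$. For any estimator,
$$
\sum_{j=0}^1\mathbb E_{P_j}\|\hat\psi-\psi^j\|\ge\|\psi^1-\psi^0\|\{1-\operatorname{TV}(P_0,P_1)\}\ge\epsilon\|\psi^0\|/2.
$$
Each summand is at most the worst-case error. ∎

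**Lemma 3 (Error of one block).** *Consider a block at $(s,z)$, with $n\ge6d$. Put $u=u_\beta(s,z)$ and $\gamma=\psi^\top z$. Let $\eta_a$ be $g$ applied to the success probability on arm $a$, and let $I_-(u)$ be the minimum of $I(x)$ over $|x-u|\le M+\bar\delta+1$. Then*
$$
\mathbb E\min(|\hat\eta_a-\eta_a|,1)\le4\{mI_-(u)\}^{-1/2}, \tag{7}
$$
$$
\mathbb E|\hat\gamma-\gamma|\le C\sup_{|T|\le\delta}|\rho(u,\gamma,T)|+C\{nI_-(u)\}^{-1/2}. \tag{8}
$$

*Proof.* Let $p$ and $\hat p$ be the success probability and proportion on arm $a$. The points $(\sqrt p,\sqrt{1-p})$ and $(\sqrt{\hat p},\sqrt{1-\hat p})$ lie on the unit circle. Their squared distance is at most $(\hat p-p)^2/\{p(1-p)\}$, which has mean $1/m$. The arc between them is at most twice the chord, so
$$\mathbb E|\theta(\hat\eta_a)-\theta(\eta_a)|\le2m^{-1/2}.$$
Since $|\eta_a-u|\le M+\delta$, this arc is at least $\tfrac12I_-(u)^{1/2}\min(|\hat\eta_a-\eta_a|,1)$. This proves (7).

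By (2) and the truncation of $\hat\gamma$,
$$|\hat\gamma-\gamma|\le M|\rho|+C\sum_a\min(|\hat\eta_a-\eta_a|,1),$$
which gives (8). ∎

We use four reductions below.

1. It suffices to prove lower bounds for $\delta$ below a small constant $\delta_0\le1$. Indeed, $R_n$ is nondecreasing in $\delta$, and replacing $\delta$ by $\min(\delta,\delta_0)$ changes each stated rate by a bounded factor.
2. In Theorem 1 and Theorem 2(a)–(c), $I$ is bounded on the relevant range. Lemma 2(i) with $\epsilon=cn^{-1/2}$ therefore gives $R_n(\delta)\ge cn^{-1/2}$.
3. For upper bounds we may assume that $n$ is large, since $\Psi$ is bounded.
4. For upper bounds it suffices to estimate $\gamma=\psi^\top z_k$ for one basis vector, using at most three blocks. We then write $u(s)=u_\beta(s,z_k)$.

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Lower bounds.** Let $T_*$ equal $\delta$ with probability $1/3$ and $-\delta/2$ otherwise. Its first three moments are $0$, $\delta^2/2$ and $\delta^3/4$. For $\epsilon\le\delta^2$ we have $\gamma_1-\gamma_0=O(\delta^2)$. Hence (4) gives, for both $j=0$ and $j=1$,
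$$
\rho(u,\gamma_j,\pm T_*)=\frac{D(u,\gamma_0)\delta^2}{4}\pm\frac{D_3(u,\gamma_0)\delta^3}{24}+O(\delta^4).
$$
Choose the sign so that the two terms do not have opposite signs. On any bounded range of $u$, condition (ii) then holds whenever $\epsilon\le\delta^2$ and
$$
\epsilon<\frac{|D(u,\gamma_0)|\delta^2}{4}+\frac{|D_3(u,\gamma_0)|\delta^3}{24}-C\delta^4. \tag{9}
$$

In part (b), $|D|$ is bounded below on compact sets. So (9) holds with $\epsilon=c\delta^2$ for small $\delta$, and Lemma 2 applies.

For parts (a) and (c), we show that $\psi^0$ can be chosen so that
$$
D\text{ and }\partial_uD\text{ have no common zero }(u,(\psi^0)^\top z),\qquad u\in\mathbb R,\ z\in\mathcal Z. \tag{10}
$$
Given (10), $D$ and $D_3$ have no common zero there either. By compactness, $|D|+|D_3|$ is bounded below for bounded $u$. Then (9) holds for all $\epsilon\le c\delta^3$ when $\delta$ is small, and Lemma 2 gives the result.

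For the robit link, (10) holds for every $\psi^0$. At a zero of (3) we have $uv=\nu>0$, and $\partial_uD$ is a positive multiple of $u+v\ne0$.

For a general link, let $\mathcal E$ be the set of $\gamma$ for which some $u$ satisfies
$$
\ell(u+\gamma)=\ell(u),\qquad\ell'(u+\gamma)=\ell'(u). \tag{11}
$$
This set contains every $\gamma$ at which $D$ and $\partial_uD$ have a common zero. We claim that it has Lebesgue measure zero.

The function $\ell$ is not constant, because an exponential function is not integrable on $\mathbb R$. By analyticity, $\ell'$ has countably many zeros. Solutions of (11) with $\ell'(u+\gamma)=0$ therefore contribute countably many $\gamma$, each a difference of two such zeros.

Near any other solution, the implicit function theorem writes the set $\{\ell(u+\gamma)=\ell(u)\}$ as a smooth graph $\gamma=\chi(u)$, with
$$\chi'(u)=\frac{\ell'(u)}{\ell'(u+\chi(u))}-1.$$
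The second equation of (11) says that $\gamma$ is a critical value of $\chi$. Countably many such graphs cover these solutions, and the critical values of each have measure zero by Sard's theorem. This proves the claim.

If $\mathcal Z$ is finite, then almost every $\psi^0$ has $(\psi^0)^\top z\notin\mathcal E$ for all $z\in\mathcal Z$, because no $z$ is zero. This proves (10).

**Upper bounds.** For every link, (5) and (8) show that one block at a fixed score has error at most
$$
C(n^{-1/2}+\delta^2). \tag{12}
$$
This completes (b).

For (c), use the design of Section 2.4 and put
$$e=\sup_{s\in\mathcal S}|\hat u(s)-u(s)|+|\tilde\gamma-\gamma|.$$
The supremum is attained at an endpoint, where $|\eta_0-u(s)|\le\delta$. So (7) and (12) give $\mathbb Ee\le C(\delta+n^{-1/2})$.

The function $u^*$ is 1-Lipschitz, and some $s^*\in\mathcal S$ has $u(s^*)=u^*(\gamma)$. Therefore
$$
|u(\hat s)-u^*(\gamma)|\le e+|\hat u(\hat s)-u^*(\tilde\gamma)|\le e+|\hat u(s^*)-u^*(\tilde\gamma)|\le2e.
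$$
It follows that $|D(u(\hat s),\gamma)|\le Ce$. Applying (5) and (8) conditionally on Step 1 gives
$$\mathbb E|\hat\gamma_k-\gamma|\le C(\delta^2\,\mathbb Ee+\delta^3+n^{-1/2})\le C(\delta^3+n^{-1/2}).\qquad∎$$

**Proof of Corollary 1.** The lower bound follows from Theorem 1. For the upper bound, split the sample into three parts of size $n'=\lfloor n/3\rfloor$, one for each block. Replace a block at $s$ by an interval $J\subseteq\mathcal S$ of length $b=n^{-1/7}$ containing $s$. Replace its success proportions by $\hat p_a=\sum\omega_iY_i/\sum\omega_i$, where $0/0=0$ and
$$
\omega_i=\frac{\mathbb I(Z_i=z_k,\ S_i\in J,\ A_i=a)}{\mathbb P(A_i=a\mid S_i,Z_i,W_i)}.
$$

Let $T$ have the law of $f(S,z_k,W)-u(s)$ given $Z=z_k$ and $S\in J$. Then $|T|\le\delta+b_+b$. Put $p_a=\mathbb Eh(u(s)+T+a\gamma)$ and $q=\mathbb E\omega_i\ge c_0b$. We have $\mathbb E\{\omega_i(Y_i-p_a)\}=0$ and $\mathbb E\omega_i^2\le Cq$.

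By Chebyshev's inequality, $\sum\omega_i<n'q/2$ has probability at most $C/(nq)$. Also $\mathbb E|\sum\omega_i(Y_i-p_a)|\le C\sqrt{nq}$. Together these give $\mathbb E|\hat p_a-p_a|\le C(nb)^{-1/2}$.

All the $p_a$ lie in a fixed compact subset of $(0,1)$, so (7) and (8) hold with sampling error $C(nb)^{-1/2}$. The proof of Theorem 1(c) now gives the bound
$$C\{(nb)^{-1/2}+(\delta+b)^3\}\le C(n^{-3/7}+\delta^3).\qquad∎$$

## Appendix C: Proof of Theorem 2

If $n\delta^4$ is bounded by a constant, each rate in (a)–(c) has order $n^{-1/2}$, and (12) attains it. For these parts we may therefore assume that $n\delta^4$ is large.

### C.1 Logit and complementary log-log links

Put $U=\tfrac13\log(n\delta^4)$, so that
$$r:=(\delta^2/n)^{1/3}=\delta^2e^{-U}=(e^U/n)^{1/2}.$$

*Lower bound.* For every $u$ there is a $T$ with $|T|\le\delta$ and
$$G_T'\le-c\delta^2e^{-|u|}\quad\text{on }[u-M,u+M].$$
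For the logit link, and for the complementary log-log link with $u\le0$, this is Lemma 1(b) with $L$ bounded. For the latter link with $u>0$, apply that lemma with $\delta e^{-u}$ in place of $\delta$, using $L\le Ce^u$ and $|\ell'|\ge ce^u$.

Both links have $I(x)\le Ce^{-|x|}$. Take $\epsilon=c'r$ with $c'$ small. Condition (ii) holds for $|u|\le U$. Condition (i) holds for $|u|>U$, because $n\epsilon^2e^{-U}=c'^2$. Lemma 2 gives $R_n(\delta)\ge cr$.

*Upper bound.* Run a pilot block at $s_1=-U/b_+$. Then $-U-C\le u(s_1)\le C$, so $I_-(u(s_1))\ge ce^{-U}$. By (7), the event $|\hat\eta_0-\eta_0|\ge1$ has probability at most $Cr$.

Let $\hat\beta_1$ be $\hat\eta_0/s_1$ truncated to $[b_-,b_+]$. Outside that event, $|\hat\eta_0-\beta_1s_1|\le C$, and hence $|\hat\beta_1-\beta_1|\le C/U$. A second block at $s=-U/\hat\beta_1$ then has $u(s)=-U+O(1)$. By Lemma 1(b) and (8), its conditional error is at most
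$$C\{\delta^2e^{-U}+(e^U/n)^{1/2}\}=2Cr.$$
The exceptional event contributes at most $Cr$, since $|\hat\gamma-\gamma|\le2M$.

### C.2 Probit link

Let $\Lambda=\log\Phi$. We use the standard Mills ratio bounds: $|\Lambda''|\le1$ everywhere, and $|t|\le\Lambda'(t)\le2|t|$ for $t\le-1$. As before, $y=x+G_T(x)$.

*Lower bound.* We first find a constant $K$ such that, when $0<\delta\le1$ and $|u|\ge K/\delta$, some $T$ with $|T|\le\delta$ satisfies
$$
G_T'(x)\le-c\delta/|u|\qquad\text{for all }|x-u|\le M. \tag{13}
$$
Since $G_T'(x)=G_{-T}'(-x)$, we may take $u<0$. Let $T=\delta$ with probability $q=\Phi(u)/\Phi(u+\delta)$, and $T=0$ otherwise.

For large $K$ we have $|u|/2\le\Lambda'\le3|u|$ on $[u-M,u+M+1]$. The bound on $\Lambda''$ gives
$$e^{-M}\le q\Phi(x+\delta)/\Phi(x)\le e^M,$$
and therefore $\Phi(y)\le(1+e^M)\Phi(x)$. After enlarging $K$,
$$
0\le y-x\le\frac{2\log(1+e^M)}{|u|}\le\frac\delta4,\qquad
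\frac{\Phi(x+\delta/2)}{\Phi(x+\delta)}\le e^{-|u|\delta/4}\le\frac12.
$$

In (6) we have $\ell(t)=-t$, so both values of $T$ contribute nonpositive terms. Keep only $T=\delta$ and $t\in[x+\delta/2,x+\delta]$. Since $\phi(y)\le3|u|\Phi(y)$,
$$
-G_T'(x)\ge\frac{\delta\,q\,\Phi(x+\delta)}{8\phi(y)}\ge\frac{e^{-M}\delta}{24(1+e^M)|u|}.
$$
This proves (13).

For $|u|<K/\delta$, Lemma 1(b) applies with $L\delta\le C$. It gives a $T$ with $G_T'\le-c\delta^2$ on $[u-M,u+M]$.

Now take $\epsilon=c'\min\{\delta^2,\delta/\sqrt{\log n}\}$ with $c'$ small. The two preceding bounds give (ii) for $|u|\le M+2\sqrt{\log n}$. For larger $|u|$, condition (i) follows from $I(x)\le Ce^{-x^2/4}\le C/n$. Lemma 2 gives the lower bound.

*Upper bound.* If $\delta\le(\log n)^{-1/2}$, use (12). Otherwise run one block at $s=-\sqrt{\log n}/b_+$. For large $n$,
$$-\sqrt{\log n}-C\le u(s)\le-c\sqrt{\log n},$$
so $I_-(u(s))\ge cn^{-2/3}$. For $|x-u(s)|\le M$ and $|T|\le\delta$, the first equality in (6) gives
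$$
|G_T'(x)|=\frac{\big|\mathbb E[\Phi(x+T)\{\Lambda'(x+T)-\Lambda'(y)\}]\big|}{\phi(y)}\le\frac{2\delta}{\Lambda'(y)}\le\frac{C\delta}{\sqrt{\log n}}.
$$
By (8), the error is at most $C(\delta/\sqrt{\log n}+n^{-1/6})$. The second term is absorbed by the first, because $\delta/\sqrt{\log n}\ge1/\log n$.

### C.3 Robit link

Put $U=(n\delta^4)^{1/(\nu+6)}$, so that
$$r:=(\delta^{\nu+2}/n)^{2/(\nu+6)}=\delta^2U^{-2}=(U^{\nu+2}/n)^{1/2}.$$
The function $\ell$ is bounded. Choose a constant $u_1$ such that $\ell'(t)$ is positive and of order $u^{-2}$ whenever $|u|\ge u_1$ and $|t-u|\le M+\bar\delta$.

*Lower bound.* Take $\epsilon=c'\min(\delta^3,r)$ with $c'$ small.

- For $|u|\le u_1$, condition (ii) follows from (9) and (10).
- For $u_1<|u|\le U$, Lemma 1(b) gives a $T$ with $\rho\ge c\delta^2u^{-2}\ge cr$, so (ii) holds again.
- For $|u|>U$, condition (i) holds because $n\epsilon^2U^{-\nu-2}\le c'^2$.

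Lemma 2 gives the lower bound.

*Upper bound.* If $\delta^3\le r$, apply Theorem 1(c) on a sufficiently long fixed interval. Otherwise run one block at $s=-U$. Then $|u(s)|\asymp U$, so Lemma 1(b) and (8) bound the error by $Cr$.

### C.4 General links

Choose $\psi^0$ satisfying (10). Fix $\tau>0$ and put $\epsilon=\tau n^{-1/2}$. Since $I(u)\to0$, condition (i) holds outside a bounded range of $u$ that does not depend on $n$.

On that range, apply (9) with a sufficiently small fixed $\delta'\in(0,\delta]$ in place of $\delta$. It shows that (ii) holds for all large $n$. Lemma 2 gives
$$\liminf_{n\to\infty}\sqrt n\,R_n(\delta)\ge\tau\|\psi^0\|/4.$$
Since $\tau$ is arbitrary, part (d) follows. ∎
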